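\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\def\R{\mathbb R}
\def\E{\mathbb E}
\def\St{\mathrm{St}}
\def\grad{\mathrm{grad}}
\def\Cay{\mathrm{Cay}}
\def\rank{\mathrm{rank}}
\def\op{\mathrm{op}}
\def\Proj{\mathrm P}
\def\gO{\mathcal O}
\def\gS{\mathcal S}
\def\gU{\mathcal U}

\title{Optimal Randomized Submanifold Descent\\ under Orthogonality Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomized submanifold descent minimizes a function of an $n\times p$ matrix with orthonormal columns by rotating one $r$-dimensional subspace per iteration. Han, Poirion and Takeda proved that it attains the rates of Riemannian gradient descent up to a factor $n^2/r^2$, and left the regime $p\ll n$ open. We choose the subspace from a random sketch of the gradient and reduce this factor to $\max\{1,p/r\}$, under the same assumption and with the same stepsize. An iteration costs $O(npr)$ operations and factorizes only matrices of order at most $r$. The rates hold in expectation and with high probability, for general nonconvex functions and under the Polyak--\L ojasiewicz condition. We also prove matching lower bounds for both function classes when the manifold has large dimension. They hold for any ratio $n/p$ and for all randomized methods that move by updates of rank at most $r$, even with access to all derivatives.
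\end{abstract}

\section{Introduction}

We study the problem
\begin{equation}\label{eq:main}
\min_{X\in\St(n,p)}F(X),\qquad \St(n,p)=\{X\in\R^{n\times p}:X^\top X=I_p\},
\end{equation}
which includes principal component analysis and the training of networks with orthogonal weights. Riemannian gradient descent (RGD) \cite{absil} restores feasibility after each step by a retraction. This takes $O(np^2)$ operations and involves a large matrix factorization.

Han, Poirion and Takeda \cite{han} avoid this factorization by rotating only a uniformly random $r$-dimensional subspace of $\R^n$. Their method is called RSDM. With $L$ a smoothness constant and $\Delta_0$ the initial optimality gap, their main theorem \cite[Theorem 5.7]{han} gives
\begin{equation}\label{eq:old}
\min_{i<k}\E\|\grad F(X_i)\|^2\le\frac{4L\Delta_0}{k}\,\frac{n(n-1)}{r(r-1)}.
\end{equation}
Under a Polyak--\L ojasiewicz (PL) condition with constant $\mu$, it gives the linear rate $\exp(-\frac{\mu}{2L}\frac{r(r-1)}{n(n-1)}k)$. The resulting total cost matches that of RGD only if $p=\Omega(n)$.

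We determine the best factor that can replace $n^2/r^2$ in these bounds. Our contributions are the following.
\begin{itemize}
\item We propose a rule that builds the subspace from at most $r$ products of the gradient with a vector. The update has the same form as in RSDM, and its cost has the same order as that of RSDM with orthogonal sampling.
\item We prove both rates with the factor $\max\{1,p/r\}$ (Theorem~\ref{thm:exp}). On the orthogonal group this is the square root of the factor in \eqref{eq:old}. The total cost matches that of RGD for all $n$, $p$ and $r$.
\item We obtain the same rates with high probability, with no binomial factor for permutation sampling (Theorem~\ref{thm:hp}). We also improve the stochastic rate (Theorem~\ref{thm:stoch}).
\item We show that the factor is optimal for both function classes (Theorem~\ref{thm:lower}). The proof constructs a function that forces every algorithm to visit a sequence of small balls, any two of which are separated by rank $\Omega(p)$.
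\end{itemize}

\subsection{Related Works}

Coordinate methods for \eqref{eq:main} change a few rows or columns at a time \cite{shalit,gutman,hanrcd,yuan,cheung,fei,xu}. Blocks of $s$ columns are used in \cite{cheung,fei}. If the other columns are frozen, then on the orthogonal group only an $s\times s$ block of the skew-symmetric gradient is used, which is a fraction of about $s^2/p^2$. We also sample $s$ columns, but let all columns move. Two recent methods treat the sampling error as stochastic noise: the infeasible sketched landing method \cite{goyens} and stochastic curvilinear descent \cite{jiang}. Their bounds on the squared gradient norm decay as $k^{-1/2}$, up to logarithms.

The closest algorithm to ours is projUNN \cite{kiani}, which approximates the gradient by a low-rank matrix in order to update unitary matrices cheaply. We share this idea, and we use the low-rank Cayley formula of Wen and Yin \cite{wen}. Random projections of the gradient are well understood in Euclidean space \cite{kozak,he}. What we add is a sketched rotation that retains the Euclidean descent inequality on every Stiefel manifold.

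Our lower bounds use randomly rotated chains, following Carmon et al.\ \cite{carmon}. Geometrically shrinking links were used for PL functions by Yue, Fang and Lin \cite{yue}; see also \cite{masiha}. These works charge one query per link, whereas we must charge $\Omega(p/r)$. Hidden paths appear in the low-dimensional lower bounds of \cite{vavasis,bubeck}. Our way of removing unwanted critical points is modeled on cancellation in Morse theory \cite{milnor}.

\section{Preliminaries}

We give $\St(n,p)$ the Euclidean metric. Its dimension is $d=np-p(p+1)/2$. The orthogonal projection onto the tangent space $T_X\St(n,p)$ is
\begin{equation}\label{eq:proj}
\Proj_X(M)=M-X\{X^\top M\}_{\rm S}=(I_n-\tfrac12XX^\top)M-\tfrac12XM^\top X,
\end{equation}
where $\{M\}_{\rm S}=(M+M^\top)/2$. The Riemannian gradient is $\grad F(X)=\Proj_X(\nabla F(X))$. For a skew-symmetric $W\in\R^{n\times n}$, the Cayley transform
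\[
\Cay(W)=(I_n+W/2)^{-1}(I_n-W/2)
\]
is orthogonal and fixes every vector in $\ker W$.

\textbf{Notations.} The Frobenius and operator norms are $\|\cdot\|$ and $\|\cdot\|_\op$, and $\gO(n)=\St(n,n)$. We write $F^*$ for the optimal value of \eqref{eq:main}, $\Delta_0=F(X_0)-F^*$, and $\gS=\{X\in\St(n,p):F(X)\le F(X_0)\}$. Throughout, $1\le p\le n$, $2\le r\le n$, and
\begin{equation}\label{eq:s}
s=\min\{\lfloor r/2\rfloor,p\},\qquad\text{so that}\qquad \max\{1,p/r\}\le p/s\le3\max\{1,p/r\}.
\end{equation}
The letters $c$ and $C$ denote positive absolute constants whose values may change.

\section{Gradient-Sketched Submanifold Descent}

An iteration of RSDM has the form
\begin{equation}\label{eq:form}
X_{k+1}=P_k^\top\begin{bmatrix}Y_k&0\\0&I_{n-r}\end{bmatrix}P_kX_k,\qquad P_k\in\gO(n),\quad Y_k\in\gO(r).
\end{equation}
To move a vector $Xv$ in a given direction, the rotated subspace should contain both $Xv$ and that direction. A uniformly random subspace captures a fraction $r/n$ of each, which explains \eqref{eq:old}. We instead sample $s$ vectors $v$ and include both members of each pair in the subspace.

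For $\xi\in T_X\St(n,p)$ and a matrix $V$ with $p$ rows and orthonormal columns, define
\begin{equation}\label{eq:W}
W(X,\xi,V)=B(XV)^\top-(XV)B^\top,\qquad B=(I_n-\tfrac12XX^\top)\xi V.
\end{equation}
If $V$ has $s$ columns, this matrix is skew-symmetric of rank at most $2s\le r$. Hence Algorithm~\ref{alg}, which we call \textbf{gradient-sketched submanifold descent (GSSD)}, has the form \eqref{eq:form}.

\begin{algorithm}[h]
\caption{GSSD}\label{alg}
\begin{algorithmic}[1]
\STATE Input: $X_0\in\St(n,p)$ and a stepsize $\eta>0$.
\FOR{$k=0,1,\dots$}
\STATE Draw $V_k\in\St(p,s)$ independently of the past.
\STATE Let $W_k=W(X_k,\grad F(X_k),V_k)$, kept in factored form.
\STATE Set $X_{k+1}=\Cay(\eta W_k)X_k$, using \eqref{eq:smw}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Sampling Strategies and Complexities}

We use the two distributions of \cite{han}, now in dimension $p$.

\textbf{Uniform Orthogonal.} Here $V$ is Haar distributed on $\St(p,s)$. One can take $V=\Gamma R^{-1}$, where $\Gamma\in\R^{p\times s}$ is Gaussian and $R^\top R=\Gamma^\top\Gamma$ is a Cholesky factorization. This costs $O(ps^2)$.

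\textbf{Uniform Permutation.} Here $V$ consists of $s$ columns of $I_p$, drawn uniformly without replacement.

In either case the full Riemannian gradient is never formed. With $G=\nabla F(X)$ and $\xi=\grad F(X)$, equations \eqref{eq:proj} and \eqref{eq:W} give
\[
B=GV-\tfrac14X\big(3X^\top(GV)+G^\top(XV)\big).
\]
Write $W=Z_1Z_2^\top$ with $Z_1=[B,\,XV]$ and $Z_2=[XV,\,-B]$. As in \cite{wen}, the Woodbury identity yields
\begin{equation}\label{eq:smw}
\Cay(\eta W)X=X-\eta Z_1\big(I_{2s}+\tfrac\eta2Z_2^\top Z_1\big)^{-1}Z_2^\top X.
\end{equation}
An iteration thus uses $2s\le r$ products of $G$ or $G^\top$ with a vector. It spends $O(nps)$ operations on matrix multiplication and $O(s^3)$ on factorization. For comparison, RSDM with orthogonal sampling uses $r$ such products and spends $O(npr)$ operations.

\section{Theoretical Guarantees}

All proofs are in the appendices. We work under the assumption of \cite{han}.

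\begin{assumption}\label{ass}
$F$ is $C^2$ near $\St(n,p)$. For all $X\in\St(n,p)$ and $M\in\R^{n\times p}$, we have $\|\nabla F(X)\|\le C_0$ and $\|\nabla^2F(X)[M]\|\le C_1\|M\|$. We put $L=C_0+C_1$.
\end{assumption}

The factor $I_n-\frac12XX^\top$ in \eqref{eq:W} is chosen to give the following inequality.

\begin{lemma}\label{lem:descent}
Under Assumption~\ref{ass}, let $W=W(X,\xi,V)$ be as in \eqref{eq:W}. For every $\eta\ge0$,
\[
F(\Cay(\eta W)X)\le F(X)-\eta\langle\grad F(X)V,\xi V\rangle+\frac{L\eta^2}{2}\|\xi V\|^2.
\]
\end{lemma}

\begin{definition}[Riemannian PL condition]
$F$ is $\mu$-PL on $\gU\subseteq\St(n,p)$ if $\|\grad F(X)\|^2\ge2\mu(F(X)-F_\gU)$ for all $X\in\gU$, where $F_\gU=\inf_\gU F$.
\end{definition}

\subsection{Main Results}

Table~\ref{tab} compares our rates with those of \cite{han}. They rest on the following description of how much of the gradient a sketch retains.

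\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\caption{Rates after $k$ iterations for $r\le p$. Absolute constants and $L,\mu,\Delta_0$ are omitted.}\label{tab}
\begin{tabular}{l|cc|cc}
\hline
&\multicolumn{2}{c|}{Expectation}&\multicolumn{2}{c}{High probability}\\
&Nonconvex&PL&Nonconvex&PL\\\hline
RSDM, orthogonal&$\frac{n^2}{r^2k}$&$\exp(-\frac{r^2}{n^2}k)$&$\frac{n^2}{r^2k}$&$\exp(-\frac{r^2}{n^2}k)$\\
RSDM, permutation&$\frac{n^2}{r^2k}$&$\exp(-\frac{r^2}{n^2}k)$&$\frac{n^2}{r^2k}\binom nr$&$\exp(-\frac{r^2}{n^2}\binom nr^{-1}k)$\\
GSSD, either sampling&$\frac{p}{rk}$&$\exp(-\frac rpk)$&$\frac{p}{rk}$&$\exp(-\frac rpk)$\\\hline
\end{tabular}
\end{table}

\begin{proposition}\label{prop:sketch}
Let $\xi\in\R^{n\times p}$ be nonzero and let $\theta=\|\xi V\|^2/\|\xi\|^2$. For both strategies, $\E VV^\top=(s/p)I_p$ and $\E\theta=s/p$. Moreover, $\E e^{-p\theta/2}\le2^{-s/2}$ for orthogonal sampling, and $\E2^{-\theta}\le e^{-s/(2p)}$ for permutation sampling.
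\end{proposition}

\subsubsection{Convergence in Expectation}

\begin{theorem}\label{thm:exp}
Under Assumption~\ref{ass}, run GSSD with $\eta=1/L$ and either sampling strategy. Then $F(X_k)$ is nonincreasing, and for all $k\ge1$,
\[
\min_{i<k}\E\|\grad F(X_i)\|^2\le\frac{2L\Delta_0}{k}\,\frac ps.
\]
Suppose also that $F$ is $\mu$-PL on a set $\gU$ that contains the connected component of $X_0$ in $\gS$. Then all iterates lie in $\gU$, and
\[
\E[F(X_k)-F_\gU]\le\exp\Big(-\frac\mu L\,\frac sp\,k\Big)\,(F(X_0)-F_\gU).
\]
\end{theorem}

The second part also applies locally. Let $\gU$ be a neighborhood of an isolated local minimizer $X^*$. Take a small closed ball in $\gU$ around $X^*$ on whose boundary $F>F(X^*)$. Once an iterate $X_{k_0}$ is close enough to $X^*$, its sublevel component lies in this ball, and the theorem applies from time $k_0$ on.

\begin{remark}[\textbf{Total complexity}]
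GSSD reaches $\E\|\grad F\|^2\le\epsilon^2$ in $O(\frac psL\Delta_0\epsilon^{-2})$ iterations. Excluding the evaluation of $\nabla F$, as in \cite{han}, this takes $O(np^2L\Delta_0\epsilon^{-2})$ operations. This is the bound of RGD, for all $n,p,r$. The count for RSDM in \cite{han} has $n^3$ in place of $np^2$; a finer count for permutation sampling gives $n^2p$.
\end{remark}

A better analysis of RSDM with its prescribed stepsize could not give this gain.

\begin{proposition}\label{prop:rsdm}
Let $\varrho=\frac{r(r-1)}{n(n-1)}\le\frac13$. For every $F$ satisfying Assumption~\ref{ass}, RSDM with the Cayley retraction, $\eta=1/L$ and either sampling strategy has $\E[F(X_k)-F^*]\ge(1-3\varrho)^k\Delta_0$.
\end{proposition}

\subsubsection{Convergence in High Probability}

\begin{theorem}\label{thm:hp}
In the setting of Theorem~\ref{thm:exp}, fix $k\ge1$. With probability at least $1-e^{-ks/11}$ for orthogonal sampling, and at least $1-e^{-ks/(7p)}$ for permutation sampling,
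\[
\min_{i<k}\|\grad F(X_i)\|^2\le\frac{4L\Delta_0}{k}\,\frac ps.
\]
Under the PL hypothesis, on the same event, $F(X_k)-F_\gU\le\exp(-\frac{\mu}{2L}\frac spk)(F(X_0)-F_\gU)$.
\end{theorem}

In \cite[Theorem 5.9]{han}, permutation sampling loses a factor $\binom nr$ in both the rate and the confidence exponent. Here the two strategies have the same rate.

\subsection{Optimality of the Rates}

We now allow any choice of subspace and step, with unlimited memory and computation.

\begin{definition}\label{def:method}
A \emph{rank-$r$ method} starts at a given $X_0$ and generates $X_1,X_2,\ldots\in\St(n,p)$. At each $X_k$, an oracle returns the value and all derivatives of $F$. The point $X_{k+1}$ is a measurable function of a random seed and the answers so far. Whatever these answers are, $\rank(X_{k+1}-X_j)\le r$ for some $j\le k$.
\end{definition}

This class contains every method of the form \eqref{eq:form} and every feasible method that changes at most $r$ rows or $r$ columns at a time. Allowing $j<k$ covers restarts and line searches, with trial points counted as iterations.

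\begin{theorem}\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Fix $X_0\in\St(n,p)$, a rank-$r$ method, $0<\Delta\le L$ and $\epsilon>0$, and let $d=\dim\St(n,p)\ge2$. In each case below there is a $C^\infty$ function $F$ that satisfies Assumption~\ref{ass} with $C_0=C_1=L/2$, has a unique minimizer on $\St(n,p)$, and has $\Delta_0\le\Delta$, for which the conclusion holds with probability at least $3/4$.
\begin{enumerate}
\item[(i)] Suppose $L\Delta/\epsilon^2\ge C$ and $d/\log d\ge CL\Delta/\epsilon^2$. Then no iterate $X_k$ with
\[
k\le c\,\frac ps\,\frac{L\Delta}{\epsilon^2}
\]
satisfies both $\|\grad F(X_k)\|\le\epsilon$ and $F(X_k)\le F(X_0)$.
\item[(ii)] Suppose $L/\mu\ge C$, $\Delta/\epsilon\ge C$ and $d/\log d\ge C(L/\mu)\sqrt{\Delta/\epsilon}$. Then $F$ is $\mu$-PL on $\gS$, and $F(X_k)-F^*>\epsilon$ for all
\[
k\le c\,\frac ps\,\frac L\mu\,\log\frac\Delta\epsilon.
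\]
\end{enumerate}
\end{theorem}

The condition $F(X_k)\le F(X_0)$ in (i) is automatic for descent methods such as GSSD. By Theorems~\ref{thm:hp} and~\ref{thm:lower}, the two tasks have, in the stated ranges, iteration complexities
\[
\Theta\Big(\max\Big\{1,\frac pr\Big\}\frac{L\Delta}{\epsilon^2}\Big)
\qquad\text{and}\qquad
\Theta\Big(\max\Big\{1,\frac pr\Big\}\frac L\mu\log\frac\Delta\epsilon\Big).
\]

\begin{remark}[Proof techniques of Theorem~\ref{thm:lower}]
In a standard chain, a new direction is revealed once one inner product is large, and a rank-one move can achieve that. We start instead from a sum of double wells along hidden directions. We then cut a thin channel through the barrier of the first well not yet crossed. This removes every critical point except the minimizer. The next direction can be seen only near the entrance of its channel, and traveling between entrances takes $\Omega(p/r)$ moves.
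\end{remark}

\subsection{Stochastic Optimization}

Suppose that only an estimate $\widehat G_k$ of $\nabla F(X_k)$ is available. We draw $V_k$ independently of it and use $W_k=W(X_k,\Proj_{X_k}(\widehat G_k),V_k)$.

\begin{assumption}\label{ass:noise}
Given the past, $\E\widehat G_k=\nabla F(X_k)$ and $\E\|\widehat G_k-\nabla F(X_k)\|^2\le\sigma^2$.
\end{assumption}

\begin{theorem}\label{thm:stoch}
Under Assumptions~\ref{ass} and~\ref{ass:noise}, with $\Delta_0,\sigma>0$, let $\eta=\min\{1/L,\sqrt{2p\Delta_0/(sLK\sigma^2)}\}$. Then
\[
\min_{i<K}\E\|\grad F(X_i)\|^2\le\frac{2pL\Delta_0}{sK}+2\sigma\sqrt{\frac{2pL\Delta_0}{sK}}.
\]
\end{theorem}

The $K^{-1/2}$ term carries the factor $\sqrt{p/s}$, compared with $n^2/r^2$ in \cite[Theorem 5.13]{han}.

\section{Conclusion}

Restricting each update to an $r$-dimensional rotation costs a factor $\Theta(\max\{1,p/r\})$ in worst-case iteration complexity, both for nonconvex and for PL functions. This factor is attained by a memoryless method that uses at most $r$ gradient--vector products per iteration.

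\textbf{Limitation.} The lower bounds require $\Delta\le L$ and large $d$, and part (i) concerns stationary points in the initial sublevel set. They count iterations rather than arithmetic operations. A single iteration of RSDM with permutation sampling is cheaper than one of GSSD, and we have not compared running times experimentally.

\appendix

\section{Proofs of the convergence guarantees}

We write $g_k=\grad F(X_k)$.

\subsection{Proof of Lemma~\ref{lem:descent}}

First let $W$ be any skew-symmetric matrix. Put $R_t=(I_n+tW/2)^{-1}$, so that $\|R_t\|_\op\le1$. The curve $X(t)=\Cay(tW)X=(2R_t-I_n)X$ lies on $\St(n,p)$ and satisfies
\[
X'(t)=-R_t^2WX,\qquad X''(t)=R_t^3W^2X.
\]
Hence $\phi(t)=F(X(t))$ satisfies
\begin{equation}\label{eq:phi}
\phi'(0)=-\langle\grad F(X),WX\rangle,\qquad
|\phi''(t)|\le C_1\|WX\|^2+C_0\|W\|_\op\|WX\|.
\end{equation}

Now let $W=W(X,\xi,V)$. By \eqref{eq:proj},
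\[
WX=(I_n-\tfrac12XX^\top)\xi VV^\top-\tfrac12XVV^\top\xi^\top X=\Proj_X(\xi VV^\top).
\]
Thus $\phi'(0)=-\langle\grad F(X)V,\xi V\rangle$ and $\|WX\|\le\|\xi V\|$. With $Q=I_n-XX^\top$ we have $QWQ=0$, so
\[
\|W\|^2=\|X^\top WX\|^2+2\|QWX\|^2\le2\|WX\|^2.
\]
The nonzero singular values of a real skew-symmetric matrix occur in pairs. Therefore $\|W\|_\op\le\|W\|/\sqrt2\le\|WX\|$. It follows that $|\phi''|\le L\|\xi V\|^2$, and Taylor's theorem gives the claim.\qed

\subsection{Proof of Proposition~\ref{prop:sketch}}

By symmetry, $\E VV^\top$ is a multiple of the identity, and its trace is $s$. This gives the two means. Since $\theta\in[0,1]$, we have $2^{-\theta}\le1-\theta/2$, which proves the bound for permutation sampling.

For orthogonal sampling, the singular value decomposition of $\xi$ expresses $\theta$ as a convex combination of variables $\|V^\top e\|^2$, with $e$ a fixed unit vector. Each has the law of $\beta=\sum_{i\le s}\omega_i^2/\|\omega\|^2$, where $\omega$ is standard Gaussian in $\R^p$. As $\beta$ is independent of $\|\omega\|$, we have $p\beta=\E[\sum_{i\le s}\omega_i^2\mid\beta]$. Two applications of Jensen's inequality give
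\[
\E e^{-p\theta/2}\le\E e^{-p\beta/2}\le\E e^{-\sum_{i\le s}\omega_i^2/2}=2^{-s/2}.
\]
This is the remaining bound.\qed

\subsection{Proof of Theorem~\ref{thm:exp}}

Lemma~\ref{lem:descent} with $\xi=g_k$ gives
\begin{equation}\label{eq:dec}
F(X_{k+1})\le F(X_k)-\frac1{2L}\|g_kV_k\|^2.
\end{equation}
By Proposition~\ref{prop:sketch}, $\E F(X_{k+1})\le\E F(X_k)-\frac{s}{2pL}\E\|g_k\|^2$. Summing over the iterations proves the first bound.

The lemma also shows that $F\le F(X_k)$ on the whole curve $\Cay(tW_k)X_k$, $0\le t\le1/L$. The iterates therefore stay in the component of $X_0$ in $\gS$, and hence in $\gU$. The PL inequality then gives $\E[F(X_{k+1})-F_\gU]\le(1-\frac{\mu s}{Lp})\E[F(X_k)-F_\gU]$. Apply $1-t\le e^{-t}$ and iterate.\qed

\subsection{Proof of Proposition~\ref{prop:rsdm}}

Let $\Omega$ be the skew-symmetric part of $\nabla F(X_k)X_k^\top$. It is also the skew-symmetric part of $g_kX_k^\top$, so $\|\Omega\|\le\|g_k\|$. The RSDM step is $X_{k+1}=\Cay(W/L)X_k$ with $W=\Pi\Omega\Pi$, where $\Pi$ projects onto the sampled subspace. By \cite[Proposition 5.5]{han}, $\E[\|W\|^2\mid X_k]=\varrho\|\Omega\|^2$.

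In \eqref{eq:phi} we now have $\phi'(0)=-\|W\|^2$ and $|\phi''|\le L\|W\|^2$. So the step decreases $F$ by at most $3\|W\|^2/(2L)$. Lemma~\ref{lem:descent} with $V=I_p$, $\xi=g_k$ and $\eta=1/L$ gives $\|g_k\|^2\le2L(F(X_k)-F^*)$. The conditional expected decrease is thus at most $3\varrho(F(X_k)-F^*)$.\qed

\subsection{Proof of Theorem~\ref{thm:hp}}

Let $\theta_i=\|g_iV_i\|^2/\|g_i\|^2$. If $g_i=0$, use a fixed nonzero matrix in its place. Put $\Sigma=\sum_{i<k}\theta_i$. Proposition~\ref{prop:sketch} applies to each $\theta_i$ given the past. By successive conditioning and Markov's inequality,
\[
\mathbb P\Big(\Sigma<\frac{ks}{2p}\Big)\le
\begin{cases}
e^{ks/4}\,2^{-ks/2}\le e^{-ks/11}&\text{(orthogonal)},\\
2^{ks/(2p)}e^{-ks/(2p)}\le e^{-ks/(7p)}&\text{(permutation)}.
\end{cases}
\]
Summing \eqref{eq:dec} gives $\Sigma\min_{i<k}\|g_i\|^2\le2L\Delta_0$. Under the PL hypothesis, \eqref{eq:dec} also gives $F(X_k)-F_\gU\le e^{-\mu\Sigma/L}(F(X_0)-F_\gU)$. Both claims follow on the event $\Sigma\ge ks/(2p)$.\qed

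\subsection{Proof of Theorem~\ref{thm:stoch}}

Given the past, $\xi_k=\Proj_{X_k}(\widehat G_k)$ has mean $g_k$ and second moment at most $\|g_k\|^2+\sigma^2$. Since $\eta\le1/L$, Lemma~\ref{lem:descent} and Proposition~\ref{prop:sketch} give
\[
\E F(X_{k+1})\le\E F(X_k)-\frac{\eta s}{2p}\E\|g_k\|^2+\frac{L\eta^2s\sigma^2}{2p}.
\]
Hence $\frac1K\sum_{k<K}\E\|g_k\|^2\le\frac{2p\Delta_0}{\eta sK}+L\eta\sigma^2$. Substituting the stepsize completes the proof.\qed

\section{Proof of the lower bounds}

\subsection{A function with a hidden path}

Fix a nondecreasing $C^\infty$ function $\zeta$ with $\zeta=0$ on $(-\infty,\frac14]$, $\zeta=1$ on $[\frac12,\infty)$ and $\zeta'\le5$. Let $\delta=1/500$ and define
\begin{align*}
w(y)&=\tfrac12y^2-\zeta(y)(y+\tfrac32),&b(y)&=(1-\zeta(y))e^y,\\
\chi(y)&=1-\zeta(32y),&q(y)&=(1-\zeta(2y))\int_0^y2t\big(1-\zeta(t/(4\delta))\big)\,dt.
\end{align*}
The double well $w$ equals $\frac12y^2$ for $y\le\frac14$ and $\frac12(y-1)^2-2$ for $y\ge\frac12$. We have $0\le b<2$, and $b=0$ for $y\ge\frac12$. The cutoff $\chi$ equals $1$ for $y\le\frac1{128}$ and $0$ for $y\ge\frac1{64}$, and $-160\le\chi'\le0$.

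Subtracting $b$ removes the barrier of $w$. Indeed, $v=w-b$ satisfies
\[
v'(y)=(1-\zeta(y))(y-e^y)+\zeta(y)(y-1)+\zeta'(y)(e^y-y-\tfrac32).
\]
Here $y-e^y\le-1$ everywhere, and $e^y-y<\frac32$ on $[\frac14,\frac12]$. Since also $v=w$ on $[\frac12,\infty)$, we get
\begin{equation}\label{eq:v}
v'\le-\tfrac14\ \text{ on }(-\infty,\tfrac34],\qquad v\ge-2\ \text{ on }\R.
\end{equation}

Next, $0\le q(y)\le y^2$, with $q(y)=y^2$ for $y\le\delta$ and $q(y)=0$ for $y\ge\frac14$. For $y\ge0$ the integral defining $q$ is nondecreasing and at most $4\delta^2$, and $\zeta'(2y)=0$ unless $y\ge\frac18$. Thus $q'(y)\ge-320\delta^2y$ for $y\ge0$. Since $320^2\delta^2<\frac12$, we have $|y+\vartheta q'(y)|\ge|y|/2$ for all $y\le\frac14$ and $\vartheta\in[0,320]$. Consequently,
\begin{equation}\label{eq:q}
\big(w'(y)+\vartheta q'(y)\big)^2\ge q(y)/4\qquad\text{for all }y\in\R,\ \vartheta\in[0,320].
\end{equation}

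Let $\mathcal E=T_{X_0}\St(n,p)$. Take orthonormal $u_1,\dots,u_T\in\mathcal E$ and weights $a_1\ge\dots\ge a_T>0$. Put
\[
A^2=\sum_{j\le T}a_j^2,\qquad\kappa=\max_t\frac1{a_t^2}\sum_{j\ge t}a_j^2,\qquad z_t=\sum_{j\le t}a_ju_j,\qquad z_0=0.
\]
Write $x\in\mathcal E$ as $x=x_\perp+\sum_ja_jy_ju_j$, with $x_\perp$ orthogonal to all $u_j$. Define
\begin{align*}
D_t(x)&=\|x_\perp\|^2+\sum_{j<t}a_j^2(y_j-1)^2+\sum_{j>t}a_j^2q(y_j),\\
H_t(x)&=a_t^2\,b(y_t)\,\chi\big(D_t(x)/a_t^2\big),\\
f(x)&=\tfrac12\|x_\perp\|^2+\sum_{t\le T}\big(a_t^2w(y_t)-H_t(x)\big).
\end{align*}
Let $f^{(t)}$ be the function on $\mathcal E$ built in the same way from only the first $t$ pairs $(a_j,u_j)$. In particular, $f^{(0)}(x)=\frac12\|x\|^2$ and $f^{(T)}=f$.

\begin{lemma}\label{lem:f}
The function $f$ is $C^\infty$ and has the following properties.
\begin{enumerate}
\item[(a)] $f(0)=-a_1^2$, $\|\nabla f(0)\|=a_1$ and $\|\nabla^2f\|_\op\le C$. If $\|x\|\ge4A$, then $f^{(t)}(x)\ge A^2/2$ for all $t$.
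\item[(b)] If some $y_j\le\frac34$, then $\|\nabla f(x)\|\ge a_T/23$. The only critical point of $f$ is $z_T$.
\item[(c)] $0\le f(x)+2A^2\le C\kappa\|\nabla f(x)\|^2$ for all $x$.
\item[(d)] If $|y_j|<\delta$ for all $j\ge m$, then $f(x)+2A^2\ge\frac12\sum_{j\ge m}a_j^2$.
\item[(e)] Let $0\le\tau<T$ and suppose $|y_j|<\delta$ for all $j>\tau$. Then $f=f^{(\tau+1)}$ near $x$. If also $\|x-z_\tau\|>a_{\tau+1}/4$, then $f=f^{(\tau)}$ near $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $t(x)$ be the first index $j$ with $y_j\le\frac34$, if one exists. On the closed support of $H_t$ we have $y_t\le\frac12$ and $D_t\le a_t^2/64$. Since the weights are nonincreasing, this forces $|y_j-1|\le\frac18$ for $j<t$. Thus $t(x)=t$ on that support. In particular, near any $x$ all the $H_j$ vanish, except possibly $H_{t(x)}$.

(a) At $x=0$ we have $t(x)=1$ and $D_1=0$, which gives $f(0)=-a_1^2$ and $\nabla f(0)=-a_1u_1$. The functions $w'',q'',b,b',b'',\chi',\chi''$ are bounded. Hence $\|\nabla^2D_t\|_\op\le C$. A nonnegative function with this Hessian bound satisfies $\|\nabla D_t\|^2\le2CD_t$, so $\|\nabla D_t\|\le Ca_t$ on the support of $H_t$. The product rule now gives $\|\nabla^2H_t\|_\op\le C$. As the supports are disjoint, $\|\nabla^2f\|_\op\le C$.

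Finally, $w(y)\ge\frac12y^2-|y|-\frac32$ and $H_j\le2a_j^2$. By the Cauchy--Schwarz inequality, $f^{(t)}(x)\ge\frac12\|x\|^2-A\|x\|-\frac72A^2$. This is at least $A^2/2$ when $\|x\|\ge4A$.

(b) If $t(x)$ does not exist, then near $x$
\begin{equation}\label{eq:end}
f=-2A^2+\tfrac12\|\cdot-z_T\|^2.
\end{equation}
Otherwise let $t=t(x)$ and $\vartheta=-b(y_t)\chi'(D_t/a_t^2)\in[0,320]$. Then $\nabla f(x)=(1+2\vartheta)x_\perp+\sum_ja_j\ell_ju_j$, where
\begin{equation}\label{eq:coef}
\ell_j=\begin{cases}
(1+2\vartheta)(y_j-1),&j<t,\\
w'(y_t)-b'(y_t)\chi(D_t/a_t^2),&j=t,\\
w'(y_j)+\vartheta q'(y_j),&j>t.
\end{cases}
\end{equation}
By \eqref{eq:q}, $\|\nabla f(x)\|^2\ge D_t/4$. If $D_t\le a_t^2/128$, then $\ell_t=v'(y_t)\le-\frac14$ by \eqref{eq:v}. In either case,
\begin{equation}\label{eq:big}
\|\nabla f(x)\|^2\ge a_t^2/512.
\end{equation}
Together with \eqref{eq:end}, this proves (b).

(c) and (d) We have $a_j^2w(y_j)-H_j\ge a_j^2v(y_j)\ge-2a_j^2$. If $|y_j|<\delta$, then $v(y_j)\ge-e^\delta\ge-\frac32$. This proves (d) and the first inequality in (c).

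The second inequality is immediate in the case \eqref{eq:end}, so let $t=t(x)$. For $j<t$, we have $w(y_j)+2=\frac12(y_j-1)^2\le\frac12\ell_j^2$. For $j\ge t$, \eqref{eq:coef} shows that $|\ell_j-y_j|\le C$, unless $j>t$ and $y_j<0$, in which case $|\ell_j|\ge|y_j|$. Hence $w(y_j)+2\le2+\frac12y_j^2\le C(1+\ell_j^2)$. Since $H_t\ge0$, we obtain from \eqref{eq:big}
\[
f(x)+2A^2\le C\|\nabla f(x)\|^2+C\sum_{j\ge t}a_j^2\le C\kappa\|\nabla f(x)\|^2.
\]

(e) For $j>\tau$, we have $2a_j^2w(y_j)=a_j^2q(y_j)=\langle u_j,x\rangle^2$, and this remains true near $x$. These terms therefore merge with $\|x_\perp\|^2$, both in $f$ and in each $D_i$ with $i<j$. Moreover $t(x)\le\tau+1$, so $H_j$ vanishes near $x$ for $j>\tau+1$. It follows that $f=f^{(\tau+1)}=f^{(\tau)}-H_{\tau+1}$ near $x$. Under the additional hypothesis,
\[
D_{\tau+1}(x)=\|x-z_\tau\|^2-a_{\tau+1}^2y_{\tau+1}^2>(\tfrac1{16}-\delta^2)a_{\tau+1}^2>a_{\tau+1}^2/64,
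\]
so $H_{\tau+1}$ also vanishes near $x$.
\end{proof}

\subsection{Transfer to the Stiefel manifold}

From now on assume $A\le1/32$. Let $h(y)=-\int_y^\infty(1-\zeta(t))\,dt$. This function is nondecreasing, has slope $1$ on $(-\infty,\frac14]$, and vanishes on $[\frac12,\infty)$. Put
\begin{equation}\label{eq:F}
\bar f=A^2h(f/A^2),\qquad x(X)=\Proj_{X_0}(X-X_0),\qquad
F(X)=\gamma L\big(1-\zeta(\|X-X_0\|^2)\big)\bar f(x(X)),
\end{equation}
where $\gamma\in(0,1]$ is an absolute constant fixed in the next lemma. Define $F^{(t)}$ by the same formulas, with $f^{(t)}$ in place of $f$ and with the same $A$. By Lemma~\ref{lem:f}(a), all these functions vanish near any $X$ with $\|x(X)\|>4A$.

\begin{lemma}\label{lem:F}
For a suitable $\gamma$, the function $F$ satisfies Assumption~\ref{ass} with $C_0=C_1=L/2$. Every $X\in\gS$ satisfies $\|x(X)\|\le4A$ and
\begin{equation}\label{eq:transfer}
\|\grad F(X)\|\ge\tfrac34\gamma L\|\nabla f(x(X))\|,\qquad F(X)-F^*=\gamma L\big(f(x(X))+2A^2\big).
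\end{equation}
The minimizer is unique, and $\Delta_0\le2LA^2$. Moreover, $F$ is $(c_1L/\kappa)$-PL on $\gS$ for an absolute constant $c_1\in(0,1]$.
\end{lemma}

\begin{proof}
Let $X\in\St(n,p)$ and $E=X-X_0$. The constraint gives $\{X_0^\top E\}_{\rm S}=-\frac12E^\top E$, so
\begin{equation}\label{eq:chart}
x(X)=E+\tfrac12X_0E^\top E.
\end{equation}
If $\frac14<\|E\|\le1$, then $\|x(X)\|\ge\|E\|/2>4A$. If $\|E\|>1$, the cutoff in \eqref{eq:F} vanishes near $X$. In both cases $F=0$ in an ambient neighborhood of $X$. If $\|E\|\le\frac14$, then $F=\gamma L\,\bar f\circ x$ in such a neighborhood.

By Lemma~\ref{lem:f}(a), $\bar f$ is supported in the ball of radius $4A$, and $\|\nabla f\|\le CA$ on that ball. We have $\nabla\bar f=h'\nabla f$ and $\nabla^2\bar f=h'\nabla^2f+A^{-2}h''\,\nabla f\otimes\nabla f$. Both are therefore bounded by absolute constants, and a small absolute $\gamma$ gives Assumption~\ref{ass}.

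Now let $X\in\gS$. Since $F(X_0)<0$, we have $\|E\|\le\frac14$ and $\|x(X)\|\le4A$. By the properties of $h$, we also have $f(x(X))\le f(0)<0$. Hence
\[
F(X)-F(X_0)=\gamma L\big(f(x(X))-f(0)\big),\qquad G:=\nabla F(X)=\gamma L\nabla f(x(X))\in\mathcal E.
\]
As $\{X_0^\top G\}_{\rm S}=0$, we get $\|G-\grad F(X)\|=\|\{E^\top G\}_{\rm S}\|\le\|G\|/4$. This is the first part of \eqref{eq:transfer}.

A global minimizer lies in $\gS$ and is stationary. By Lemma~\ref{lem:f}(b), it has $x(X)=z_T$, where $f=-2A^2$. This gives the second part of \eqref{eq:transfer} and the bound on $\Delta_0$. If $X_0+E$ and $X_0+\widetilde E$ are both minimizers, \eqref{eq:chart} gives $\|E-\widetilde E\|=\frac12\|E^\top E-\widetilde E^\top\widetilde E\|\le\frac14\|E-\widetilde E\|$, so they coincide. The PL property follows from \eqref{eq:transfer} and Lemma~\ref{lem:f}(c).
\end{proof}

\subsection{Following the path takes many updates}

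Now let $(u_1,\dots,u_T)$ be a uniformly random orthonormal family in $\mathcal E$, independent of the seed of the method. We use two standard tail bounds.
\begin{itemize}
\item A standard Gaussian $\Gamma\in\R^{n\times p}$ satisfies $\mathbb P(\|\Gamma\|_\op>\sqrt n+\sqrt p+t)\le e^{-t^2/2}$ for $t>0$ \cite{ds}.
\item If $u$ is uniform on the unit sphere of $\R^N$ and $\|e\|\le1$, then $\mathbb P(|\langle u,e\rangle|\ge t)\le2e^{-Nt^2/2}$ for $t>0$ \cite{ball}.
\end{itemize}
For $0\le i<T$, we say that $X$ \emph{visits} $z_i$ if $\|x(X)-z_i\|\le a_{i+1}/4$.

\begin{lemma}\label{lem:rank}
Let $d\ge C$ and $T\le d$. With probability at least $7/8$, the following holds for all $X,X'$ and all $i<j$: if $X$ visits $z_i$ and $X'$ visits $z_j$, then $\rank(X'-X)\ge p/864$.
\end{lemma}

\begin{proof}
Write $z_j-z_i=\lambda u$, where $\lambda\ge a_{i+1}$ and $u$ is uniform on the unit sphere of $\mathcal E$. Then $u$ has the law of $\Proj_{X_0}(\Gamma)/\|\Proj_{X_0}(\Gamma)\|$. By \eqref{eq:proj}, $\|\Proj_{X_0}(\Gamma)\|_\op\le\frac32\|\Gamma\|_\op\le\frac92\sqrt n$, except with probability at most $e^{-n/2}$.

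The variable $\|\Proj_{X_0}(\Gamma)\|^2$ is chi-squared with $d$ degrees of freedom. By Markov's inequality, it is below $d/4$ with probability at most $e^{d/8}2^{-d/2}\le e^{-d/5}$. Note that $np/4\le d\le n^2$. Hence $\|u\|_\op\le18/\sqrt p$ for all pairs $i<j$, except with probability at most $d^2(e^{-\sqrt d/2}+e^{-d/5})\le1/8$.

On this event, let $M=\Proj_{X_0}(X'-X)/\lambda$. The two visits give $\|M-u\|\le\frac12$. By the Eckart--Young theorem,
\[
\tfrac14\ge\|M-u\|^2\ge1-\rank(M)\,\|u\|_\op^2\ge1-324\,\rank(M)/p.
\]
So $\rank(M)\ge p/432$. Finally, \eqref{eq:proj} shows that $\rank(M)\le2\,\rank(X'-X)$.
\end{proof}

\begin{proposition}\label{prop:hide}
Let $2\le m\le T$, $A\le1/32$ and $d/\log d\ge CA^2/a_T^2$. For every rank-$r$ method there are $u_1,\dots,u_T$ such that the following holds with probability at least $3/4$ when the method is run on $F$. For every $k\le mp/(6000s)$ with $X_k\in\gS$, the point $x(X_k)$ has $|y_j|<\delta$ for all $j\ge m$.
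\end{proposition}

\begin{proof}
Since $A^2/a_T^2\ge T$, taking $C$ large ensures that $d$ is large and $T\le d/2$. Let $K=\lfloor mp/(6000s)\rfloor$.

We run the method against a simulated oracle that keeps a counter, starting from $\tau_0=0$. If $\tau_k<T$ and $X_k$ visits $z_{\tau_k}$, set $\tau_{k+1}=\tau_k+1$. Otherwise set $\tau_{k+1}=\tau_k$. The oracle answers the query $X_k$ using $F^{(\tau_{k+1})}$.

\emph{Step 1: the counter stays below $m$.} Work on the event of Lemma~\ref{lem:rank}. Join each index $k\in\{1,\dots,K\}$ to an earlier index $j$ with $\rank(X_k-X_j)\le r$. This gives a tree with $K$ edges. Suppose $\tau_{K+1}\ge m$. Then there are $m$ vertices that visit $z_0,\dots,z_{m-1}$ respectively. By subadditivity of the rank and \eqref{eq:s}, their pairwise distances in the tree are at least
\[
\lceil p/(864r)\rceil\ge p/(2592s).
\]
A closed walk that traverses every edge twice passes through all of them. Thus $2K\ge mp/(2592s)$, which contradicts the choice of $K$.

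\emph{Step 2: later directions stay hidden.} Condition on the seed and on $u_1,\dots,u_t$. These data determine the simulation for as long as the counter is at most $t$. They also determine when the counter passes to $t+1$, because that test involves only $z_t$ and the fixed number $a_{t+1}$. Hence they determine the event $\{\tau_k=t\}$ and, on this event, the point $X_k$.

For $j>t$, the vector $u_j$ is conditionally uniform on the unit sphere of a space of dimension $d-t\ge d/2$. Applying the spherical tail bound and summing over the disjoint events $\{\tau_k=t\}$ gives
\[
\mathbb P\big(\tau_k<j,\ \|x(X_k)\|\le4A,\ |\langle u_j,x(X_k)\rangle|\ge\delta a_j\big)\le2\exp\Big(-\frac{d\,\delta^2a_T^2}{64A^2}\Big).
\]
There are $(K+1)T\le d^3$ pairs $(k,j)$. For $C$ large, with probability at least $7/8$ none of these events occurs.

\emph{Step 3: the simulation is exact.} With probability at least $3/4$, the conclusions of both steps hold. Consider $k\le K$. If $\|x(X_k)\|>4A$, then $F$ and $F^{(\tau_{k+1})}$ both vanish near $X_k$. Otherwise $|y_j|<\delta$ for all $j>\tau_k$, and Lemma~\ref{lem:f}(e) shows that $F=F^{(\tau_{k+1})}$ near $X_k$. By induction, the simulated run coincides with the run on $F$ up to time $K$.

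If $X_k\in\gS$, then $\|x(X_k)\|\le4A$ by Lemma~\ref{lem:F}. Since $\tau_k<m$, the claimed bounds on $y_j$ follow. By Fubini's theorem, some fixed family $u_1,\dots,u_T$ gives probability at least $3/4$ over the seed alone.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

In both cases we choose weights with $A^2\le\Delta/(1024L)$. Then $A\le1/32$, and Lemma~\ref{lem:F} gives Assumption~\ref{ass}, a unique minimizer and $\Delta_0\le\Delta$.

(i) Let
\[
m=T=\Big\lfloor\frac{\gamma^2L\Delta}{2^{21}\epsilon^2}\Big\rfloor,\qquad a_j^2=\frac{\Delta}{1024LT}.
\]
For $C$ large, $m\ge2$ and $m\ge cL\Delta/\epsilon^2$. Also $A^2/a_T^2=T\le L\Delta/\epsilon^2$, so Proposition~\ref{prop:hide} applies. On its event, each $X_k\in\gS$ with $k\le mp/(6000s)$ has $|y_T|<\delta$. Lemma~\ref{lem:f}(b) and \eqref{eq:transfer} give
\[
\|\grad F(X_k)\|\ge\frac{\gamma La_T}{32}=\frac{\gamma}{1024}\sqrt{\frac{L\Delta}{T}}>\epsilon.
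\]

(ii) Let
\[
N=\Big\lfloor\frac{c_1L}{2\mu}\Big\rfloor,\qquad m=\Big\lfloor\frac N2\log\frac\Delta\epsilon\Big\rfloor,\qquad T=m+N,\qquad a_j^2=\frac{\Delta\,e^{-j/N}}{1024LN}.
\]
For $C$ large, $N\ge1$, $m\ge2$ and $m\ge c(L/\mu)\log(\Delta/\epsilon)$. Since $\sum_{j\ge1}e^{-j/N}\le N$, we have $A^2\le\Delta/(1024L)$ and $\kappa\le1+N\le2N$. By Lemma~\ref{lem:F}, $F$ is $\mu$-PL on $\gS$. Moreover,
\[
A^2/a_T^2\le Ne^{1+m/N}\le e\,(L/\mu)\sqrt{\Delta/\epsilon},
\]
so Proposition~\ref{prop:hide} applies. On its event, let $k\le mp/(6000s)$. If $X_k\in\gS$, then Lemma~\ref{lem:f}(d) and \eqref{eq:transfer} give
\[
F(X_k)-F^*\ge\frac{\gamma L}{2}Na_T^2=\frac{\gamma\Delta}{2048}e^{-1-m/N}\ge\frac{\gamma}{2048\,e}\sqrt{\Delta\epsilon}>\epsilon,
\]
because $\Delta/\epsilon\ge C$. This applies in particular to $X_0$. If $X_k\notin\gS$, then $F(X_k)-F^*>F(X_0)-F^*>\epsilon$ as well.\qed

\end{document}
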